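\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of Recycling: LWE-Based Lower Bounds on Data Accesses for Stateless One-Pass or High-Privacy Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In differentially private distributed learning, an update computed from released results costs no privacy. Recycled ADMM uses this to avoid the raw data in half of its iterations. We ask how few data accesses are needed to reach accuracy $\alpha$ in dimension $d$. With unlimited computation and polynomially many records, one access is enough. Under the learning with errors (LWE) assumption, we show that polynomial-time protocols in a broad class need many. These protocols keep no secret state between accesses, and they either read each record once or spend a privacy budget of at most $1/(16R\sqrt B)$ in each of $R$ accesses to $B$ records (with $B\ge d/\alpha$ and $\delta\le B^{-2}$). Their messages and local computations are otherwise arbitrary. For efficiently computable convex Lipschitz losses, the optimal number of accesses in this class is $\Theta(1/\alpha)$. If LWE is exponentially hard, logistic regression and support vector machines with regularization parameter $\alpha$ need at least $\alpha^{-c/(\log\log(1/\alpha))^3}$ accesses, even on linearly separable data. Here $c>0$ depends on the exponent of the running time.
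\end{abstract}

\section{Introduction}\label{sec:intro}

Several nodes, each holding sensitive records, often wish to minimize the sum of their local convex losses. They do so by alternating local computation with the exchange of intermediate results. When no party is trusted, everything exchanged must be differentially private \cite{dmns}. Each iteration that reads the raw data then uses part of the privacy budget, and it also requires the data holders to take part again.

Private versions of the alternating direction method of multipliers (ADMM) were developed in \cite{zhangzhu,zkl}. Zhang, Khalili and Liu \cite{radmm} observed that an update built only from released results is free. Their Recycled ADMM (R-ADMM) makes every second update in this way, saving both privacy and computation. This raises the question of how far recycling can go. Could a better release support a thousand free updates, or all of them?

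Earlier work does not settle this question. For nodes with many records, optimal error rates are known \cite{lowy,gao}, and the optimal error $\alpha$ for Lipschitz losses is attained in $\tilde O(1/\alpha)$ rounds \cite{gao}. The lower bounds of \cite{arjevani,woodworth} restrict how an algorithm may use the local functions, and \cite{gao} leaves a rigorous lower bound for private algorithms open. In the local model, where each node has one record, a single round does not suffice \cite{stu,dagan}, and Dagan and Feldman \cite{dagan} ask whether a few rounds do. Such information-theoretic bounds cannot extend to nodes with a sufficiently large polynomial number of polynomial-length records. Such a node can publish one private synthetic dataset \cite{blr}, which can be recycled forever, although producing it takes exponential time. Cryptographic hardness results for private data release \cite{dnrrv,ullman,kmuw} concern answering many counting queries, and do not bound the rounds needed to solve one learning problem.

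We show that \emph{computation} limits recycling. We consider polynomial-time protocols that are \emph{admissible} (Definition~\ref{def:adm}): they keep no secret state between accesses, and they either never reread a record or run at a small privacy parameter. The second option covers stateless methods, such as R-ADMM, whose privacy loss falls in inverse proportion to the sample size. Our results hold already for two nodes.
\begin{itemize}
\item Under LWE, some efficiently computable convex Lipschitz loss requires $\Omega(1/\alpha)$ data accesses, however large the polynomial sample size and running time (Theorem~\ref{thm:convex}). This is tight. In this class, recycling can therefore improve the worst-case rate $1/R$ after $R$ accesses by at most a constant factor.
\item Under exponential hardness of LWE, regularized logistic regression, the problem solved in \cite{radmm}, requires $\alpha^{-c/(\log\log(1/\alpha))^3}$ accesses when the regularization parameter is $\alpha$ (Theorem~\ref{thm:linear}). The constant $c$ depends on the running-time exponent. The same holds for the hinge loss, and for finding a linear classifier of training error $\alpha$ on data with margin $\alpha^{1/4}$.
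\end{itemize}
In both cases one access suffices if either privacy or polynomial time is given up. To our knowledge these are the first computational lower bounds against many-round private distributed learning.

Section~\ref{sec:pre} sets up the model and explains the approach. Section~\ref{sec:upper} records the upper bounds, Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:conc} discusses what remains open. Proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}
Node $i\in\{1,\dots,N\}$ of a connected network holds a dataset $D_i$ of $B$ records. The goal is to minimize
\begin{equation}\label{eq:erm}
\mathcal O(f)=\frac1N\sum_{i=1}^N\mathcal O_i(f)+\frac\rho2\|f\|^2,\qquad
\mathcal O_i(f)=\frac1B\sum_{\xi\in D_i}\ell(f;\xi),
\end{equation}
over a closed convex set $\F\subseteq\mathbb R^d$ containing $0$. Each $\ell(\cdot\,;\xi)$ is convex and $1$-Lipschitz in the Euclidean norm, and $0\le\rho\le1$. An output $\hat f\in\F$ has \emph{excess risk} $\alpha$ if $\E\,\mathcal O(\hat f)-\min_\F\mathcal O\le\alpha$. This is required for all datasets unless we say otherwise. We study two cases.

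In a \emph{unit-ball problem}, $\F$ lies in the unit ball and $\rho=0$. The problem is \emph{explicit} if records have $\poly(d)$ bits, and if values and subgradients of $\ell$ on $\F$ and projections onto $\F$ can be computed in polynomial time.

In \emph{linear classification}, $\F=\mathbb R^d$. A feature vector $x$ with $\|x\|\le1$ and a label $y=\pm1$ form the record $\xi=yx$, whose coordinates are rationals of $O(\log(1/\alpha))$ bits. The loss is $\mathcal L(\ip f\xi)$, where $\mathcal L(z)$ is the logistic loss $\ln(1+e^{-z})$ or the hinge loss $\max(0,1-z)$. The classifier $f$ \emph{errs} on $\xi$ if $\ip f\xi\le0$. The data have \emph{margin} $\mu$ if some unit vector $w$ has $\ip w\xi\ge\mu$ for every record.

A minimizer has norm at most $W$, where $W=1$ in the first case and $W=\sqrt{2/\rho}$ in the second.

\subsection{Differential Privacy}
An algorithm $A$ is $(\varepsilon,\delta)$-private if $\Pr[A(D)\in E]\le e^\varepsilon\Pr[A(D')\in E]+\delta$ for every event $E$ and all $D,D'$ that differ in one record. Privacy is required on all datasets, even when accuracy is required only on some.

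\subsection{Data Accesses and Recycling}
A \emph{stateless protocol with $R$ accesses} runs in $R$ rounds. In round $r$, each node $i$ broadcasts a message $A_{i,r}(D_i,\Hs)$ computed with fresh random coins, where $\Hs$ is the public history before that round. For every history, $A_{i,r}(\cdot,\Hs)$ is $(\varepsilon,\delta)$-private. The whole transcript is thus $(R\varepsilon,R\delta)$-private.

Before, between and after the rounds, any randomized computation may be applied to the history and appended to it. This includes all recycled updates, all forwarding across the network, and the output. The \emph{size} of a protocol is the total size of the randomized circuits that implement it, including their inputs.

\begin{definition}\label{def:adm}
A stateless protocol for accuracy $\alpha$ is \emph{admissible} if $B\ge d/\alpha$, $\delta\le B^{-2}$, and one of the following holds.
\begin{enumerate}
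\item[(a)] \emph{One pass:} $\varepsilon\le1$, and each access reads a set of previously unread records determined by the public history.
\item[(b)] \emph{High privacy:} $\varepsilon\le1/(16R\sqrt B)$. Every access may read all of the node's records.
\end{enumerate}
\end{definition}

Condition (b) is easy to meet. Suppose a stateless method is accurate whenever $B\ge B_0/\varepsilon$. Taking $B\ge(16RB_0)^2$ and $\varepsilon=B_0/B$ gives (b), at polynomial cost. R-ADMM has this form. Its odd iterations are the accesses, its even iterations are functions of the history, and at a fixed noise level its privacy loss per access is proportional to $1/B$ \cite{radmm}.

\subsection{Main idea}
Take a chain of secret keys $c_1,c_2,\dots$, and let the records contain encryptions of information about $c_{s+1}$ under $c_s$. Odd links go to one node and even links to the other, as in pointer chasing \cite{nw}. A node that does not yet know $c_s$ could help by forwarding its ciphertexts, but privacy forbids this. We choose the encryption so that nothing the node can compute efficiently and privately is of any use, even to someone who later learns $c_s$. Each access then advances the chain by one link.

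It remains to make a convex program follow the chain. If each link amplified the optimization error by a constant factor, only $O(\log(1/\alpha))$ links would fit. For general losses we avoid amplification with a list-decodable code. For linear classification the difficulty is greater, because a record is just one linear inequality. We let each record guess the intermediate values of a decryption and check the guess with a low-degree polynomial. Wrong guesses give harmless inequalities. Correct guesses give inequalities that telescope exactly.

\section{What Recycling Can Achieve}\label{sec:upper}

The following bounds use known methods: the synthetic data mechanism of \cite{blr}, and smoothing with acceleration as in \cite{gao}.

\begin{proposition}\label{prop:upper}
Consider an explicit unit-ball problem, or linear classification with $\rho>0$. Let records have $P$ bits, and let $\alpha,\varepsilon\in(0,1]$.
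\begin{enumerate}
\item[(i)] With unlimited computation, one $(\varepsilon,0)$-private access gives excess risk $\alpha$ once $B\ge\tilde O(PdW^3/(\varepsilon\alpha^3))$.
\item[(ii)] A polynomial-time stateless protocol with $O(W/\alpha)$ accesses gives excess risk $\alpha$ once $B\ge4dW/(\varepsilon\alpha)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

For a suitable polynomial $B$, the first protocol is admissible by (a) and the second by (b).

\section{What Efficient Recycling Cannot Achieve}\label{sec:lower}

\subsection{Hardness assumptions}
We use the LWE problem of Regev \cite{regev} in dimension $\kappa$. The modulus $q$ satisfies $8\kappa\le q\le\poly(\kappa)$, and the noise distribution $\chi$ is symmetric and supported on integers of magnitude at most $q/(8\kappa)$. An LWE sample is $(a,\ip az+e)\in\Z_q^\kappa\times\Z_q$, with $a$ uniform and $e\sim\chi$. The secret $z$ is uniform and common to all samples. Let $\Adv(t)$ be the largest advantage with which a circuit of size $t$ distinguishes up to $t$ such samples from uniform ones. Circuits may draw from $\chi$ and from uniform distributions.

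\textbf{\textit{Assumption 1:}} For some such $q,\chi$ and every constant $C$, $\Adv(\kappa^C)=\kappa^{-\omega(1)}$.

\textbf{\textit{Assumption 2:}} For some such $q,\chi$ and constants $\eta\in(2/3,1]$ and $\nu>0$, $\Adv(2^{\nu\kappa^\eta})\le2^{-\nu\kappa^\eta}$ for all large $\kappa$.

Assumption 1 is the usual LWE assumption, and Assumption 2 with $\eta=1$ is exponential hardness. A typical choice is a prime $q\approx\kappa^4$ with a discrete Gaussian of width $\kappa$ truncated at $\kappa^2$.

\subsection{One link per access}
A \emph{key} is a vector $c=(z,\mathbf 1_\tau)\in\Z_q^{3\kappa}$. Here $z\in\Z_q^\kappa$ and $\tau\in\{0,1\}^\kappa$ are uniform, and $\mathbf 1_\tau\in\{0,1\}^{[\kappa]\times\{0,1\}}$ has its ones at the positions $(g,\tau_g)$. A bit $p$ is encrypted as
\[
\Enc_c(p)=(u,b),\qquad b=\ip uc+\bar e+p\lfloor q/2\rfloor \bmod q,
\]
where $u\in\Z_q^{3\kappa}$ is uniform and $\bar e$ is a sum of $\kappa$ independent draws from $\chi$. Since $|\bar e|\le q/8$, rounding $b-\ip uc$ always recovers $p$. Put
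\[
\Delta(t)=q\Big(e^\varepsilon2^{-\kappa/2}+\delta+\kappa\,\Adv\big((\kappa t)^{O(1)}\big)\Big),
\]
where the exponent is a fixed constant accounting for the overhead of a reduction.

\begin{lemma}\label{lem:erase}
Fix $m$ plaintext bits. Let $X$ be their independent encryptions under a random key $c$, and let $U$ consist of $m$ uniform ciphertexts. Let $A$ be $(\varepsilon,\delta)$-private with respect to changing one ciphertext, and let $V$ be a Boolean test. If $A$ and $V$ have total size at most $t$, then
\[
\big|\Pr[V(A(X),c)=1]-\Pr[V(A(U),c)=1]\big|\le m\Delta(t).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:erase}.\end{proof}

Note that the test is given the key. The proof adapts two known ideas: tracing a useful summary to one of its inputs \cite{dnrrv}, and encrypting under many keys of which the receiver holds a hidden selection \cite{hlww}.

\begin{definition}\label{def:chain}
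A \emph{chain source} with parameters $S,M$ draws independent keys $c_1,\dots,c_{S+1}$. Given the keys, each record of node $i\in\{1,2\}$ is generated independently as follows. Coins $\omega$, independent of the keys, select a list of at most $M$ \emph{stages} $s\in[S]$ with $s\equiv i\pmod2$, allowing repetitions. For each entry, a bit determined by $(\omega,c_{s+1})$ is encrypted under $c_s$. The record is a function of $\omega$, $c_1$ and these ciphertexts, and is a valid record for all values of the ciphertexts.
\end{definition}

\begin{lemma}\label{lem:chain}
Run an admissible protocol with $R<S$ accesses and $B\ge1024R^2$ on a chain source, and let $\Hs$ be its final history. Let $t$ bound the total size of the protocol, a test $V$, and the circuits generating $2RB$ records. Then
\begin{equation}\label{eq:chain}
\Pr[V(\Hs,c_{S+1})=1]\le\max_{H}\Pr_c[V(H,c)=1]+\tfrac18+2RBM\Delta(t),
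\end{equation}
where $H$ ranges over fixed histories and $c$ is a random key.
\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

\subsection{Lower bounds}

\begin{theorem}[Convex losses]\label{thm:convex}
Under Assumption 1, there are explicit unit-ball problems, one for each $\alpha$ and of dimension $d=\poly(1/\alpha)$, with the following property. For every constant $C$ and all sufficiently small $\alpha$, every admissible two-node protocol of size at most $(d/\alpha)^C$ and excess risk $\alpha$ has
\[
R>\frac1{25\alpha}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:convex}.\end{proof}

By Proposition~\ref{prop:upper}, the optimal number of accesses for admissible protocols on these problems is therefore $\Theta(1/\alpha)$ in polynomial time, and one without a time limit.

\begin{theorem}[Linear classification]\label{thm:linear}
Under Assumption 2, for every constant $C$ there is $c>0$ such that, for all sufficiently small $\alpha$, the following holds in some dimension $d\le1/\alpha$. Take an admissible two-node protocol of size at most $(d/\alpha)^C$ with output $\hat f\in\mathbb R^d$. Suppose that one of the following guarantees holds on all data of margin $\alpha^{1/4}$:
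\begin{enumerate}
\item[(i)] $\hat f$ has expected training error at most $\alpha$;
\item[(ii)] $\hat f$ has excess risk $\alpha$ for the logistic or hinge loss with $\rho=\alpha$.
\end{enumerate}
Then
\[
\log R\ \ge\ c\,\frac{(\log(1/\alpha))^{3-2/\eta}}{(\log\log(1/\alpha))^3}.
\]
In particular, $R\ge\alpha^{-c/(\log\log(1/\alpha))^3}$ when $\eta=1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:linear}.\end{proof}

For every $\eta>2/3$, this bound on $R$ exceeds every power of $\log(1/\alpha)$.

\section{Conclusion}\label{sec:conc}
Without a time limit, one private release can be recycled for an entire optimization. Under LWE, admissible polynomial-time protocols need $\Theta(1/\alpha)$ accesses for convex losses. Under exponential hardness they need almost polynomially many for logistic regression with $\rho=\alpha$, where we do not determine the exact rate.

Our lower bounds do not cover nodes that carry secret state between rounds, or that reread records at a privacy parameter larger than in (b). There is an obstacle to the first extension. With secret state, two-round secure computation \cite{gs} can run a centralized private learner while keeping the transcript private against efficient observers. A lower bound in that setting would have to exploit the difference between statistical and computational privacy.

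\appendices

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}
Let $\F_W=\{f\in\F:\|f\|\le W\}$.

(i) Subtracting $\ell(0;\xi)$, assume that $|\ell|\le W$ on $\F_W$. Score a list of $m$ records by the largest difference on $\F_W$ between its average loss and $\mathcal O_i$. This score has sensitivity $2W/B$. Sample a list from $D_i$ and apply Hoeffding's inequality on an $(\alpha/16)$-net. This shows that some list of length $m=O(d(W/\alpha)^2\log(2W/\alpha))$ has score at most $\alpha/4$.

There are at most $2^{Pm}$ lists. The exponential mechanism \cite{mt} returns one with expected score at most $\alpha/4+4W(Pm+1)/(\varepsilon B)\le\alpha/2$. Each node publishes its list. Minimizing \eqref{eq:erm} over $\F_W$ with the lists in place of the data loses at most twice the average score.

(ii) The envelope $\min_{g\in\F_W}\{\mathcal O_i(g)+\|g-f\|^2/(2\alpha)\}$ is convex, $(1/\alpha)$-smooth, and lies between $\mathcal O_i-\alpha/2$ and $\mathcal O_i$ on $\F_W$. Its gradient is $(f-g^*)/\alpha$, where $g^*$ is the minimizer. Changing one record adds a $(2/B)$-Lipschitz function to a $(1/\alpha)$-strongly convex one. So $g^*$ moves by at most $2\alpha/B$, and the gradient by at most $2/B$.

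In each access, a node releases this gradient plus noise of density proportional to $\exp(-\varepsilon B\|v\|/2)$. This is $\varepsilon$-private, and the noise has root mean square norm $\sigma\le4d/(\varepsilon B)\le\alpha/W$. For a $\beta$-smooth convex function on $\F_W$, $R$ steps of the accelerated method of \cite{lan} have expected error $O(\beta W^2/R^2+\sigma W/\sqrt R)$. Since $\beta\le2/\alpha$, some $R=O(W/\alpha)$ makes this at most $\alpha/2$. Rounding errors can be made exponentially small, at the cost of an exponentially small $\delta$.

\section{Proof of Lemma \ref{lem:erase}}\label{app:erase}
Change the ciphertexts from uniform to real one at a time. It suffices to bound the $n$-th step by $\Delta(t)$. Relative to the uniform distribution, an encryption of the $n$-th plaintext $p_n$ has density $1+\phi_c$, where
\[
\phi_c(u,b)=q\Pr\big[\bar e\equiv b-\ip uc-p_n\lfloor q/2\rfloor\big]-1\in[-1,q-1].
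\]
The step therefore changes the acceptance probability by
\begin{equation}\label{eq:step}
\E\big[V(A(Y),c)\,\phi_c(Y_n)\big],
\end{equation}
where $Y_1,\dots,Y_{n-1}$ are real and $Y_n,\dots,Y_m$ are uniform.

\emph{Ciphertexts that fit many keys.} Draw uniform $z_{g,h}\in\Z_q^\kappa$ for $g\in[\kappa]$ and $h\in\{0,1\}$. Put $c_\tau=(-\sum_gz_{g,\tau_g},\mathbf 1_\tau)$. A \emph{shared} encryption of $p$ draws uniform $a\in\Z_q^\kappa$, uniform $\zeta_g\in\Z_q$ and $e_{g,h}\sim\chi$, and sets
\[
u_{g,h}=\ip a{z_{g,h}}+e_{g,h}+\zeta_g,\qquad
u=(a,(u_{g,h})_{g,h}),\qquad
b=\sum_g\zeta_g+p\lfloor q/2\rfloor.
\]
In the \emph{shared experiment}, $Y_1,\dots,Y_{n-1}$ are shared encryptions and $c=c_\tau$ for a uniform $\tau$.

The key $c_\tau$ does not involve $z_{g,1-\tau_g}$. For each $g$ in turn, replace the terms $\ip a{z_{g,1-\tau_g}}+e_{g,1-\tau_g}$ in all $n-1$ ciphertexts by uniform values. The quantity inside \eqref{eq:step} lies in an interval of length $q$, so rescaling it to an acceptance probability gives an LWE distinguisher. Each replacement thus changes \eqref{eq:step} by at most $q\Adv((\kappa t)^{O(1)})$.

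After all replacements, the masks $\zeta_g$ make each $u$ uniform and independent of the key and of the $e_{g,\tau_g}$. Moreover,
\[
b-\ip u{c_\tau}=p\lfloor q/2\rfloor-\sum_ge_{g,\tau_g}.
\]
As $\chi$ is symmetric, these are real encryptions under a correctly distributed key. It remains to bound \eqref{eq:step} in the shared experiment by $q(e^\varepsilon2^{-\kappa/2}+\delta)$.

\emph{Using privacy.} In that experiment $\tau$ is independent of the $z_{g,h}$ and of $Y$. Fix the $z_{g,h}$ and all ciphertexts except $Y_n$. For an output $o$ of $A$, define
\[
G(o,Y_n)=\Big|2^{-\kappa}\sum_\tau\Pr[V(o,c_\tau)=1]\,\phi_{c_\tau}(Y_n)\Big|\in[0,q].
\]
For $\tau\ne\tau'$, the vector $c_\tau-c_{\tau'}$ has an entry $\pm1$. For uniform $(u,b)$, the values $b-\ip u{c_\tau}$ and $b-\ip u{c_{\tau'}}$ are then uniform and independent. Hence the $\phi_{c_\tau}(Y_n)$ are pairwise independent with mean zero, and $\E\,G(o,Y_n)\le q2^{-\kappa/2}$ for every fixed $o$.

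Let $Y^0$ be $Y$ with $Y_n$ replaced by zero. Apply privacy for each value of $Y_n$, and use that $A(Y^0)$ is independent of $Y_n$:
\[
\E\,G(A(Y),Y_n)\le e^\varepsilon\,\E\,G(A(Y^0),Y_n)+q\delta\le q(e^\varepsilon2^{-\kappa/2}+\delta).
\]
Averaged over the fixed variables, the left side bounds the absolute value of \eqref{eq:step}.

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}
\emph{Step 1: fresh data.} In the \emph{fresh experiment}, every access receives a new sample of $B$ records under the same keys. We claim that this changes the law of the keys and history by at most $1/8$ in total variation. In case (a) the law does not change, because unread records are independent of the history given the keys.

In case (b) we use the principle that a very private algorithm depends only on the distribution of its sample \cite{holdout}. For distributions $p,p'$, write $\mathsf h^2(p,p')=\sum_o(\sqrt{p_o}-\sqrt{p'_o})^2$. Their total variation distance is at most $\mathsf h$.

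Let $p,p'$ be the output laws of an access on neighboring datasets. If $p_o\ge p'_o$, put $\tilde p_o=\min(p_o,e^\varepsilon p'_o)$. Then
\[
(\sqrt{p_o}-\sqrt{p'_o})^2\le(\sqrt{\tilde p_o}-\sqrt{p'_o})^2+p_o-\tilde p_o\le\tfrac14\varepsilon^2p_o+p_o-\tilde p_o.
\]
Privacy gives $\sum_o(p_o-\tilde p_o)\le\delta$. Treating the other outputs symmetrically, we get $\mathsf h^2(p,p')\le\varepsilon^2/2+2\delta$.

Now let $D,D'$ be independent samples of $B$ i.i.d.\ records. Apply the Efron--Stein inequality to $D\mapsto\sqrt{\Pr[A(D)=o]}$ and sum over $o$. This gives
\[
\E\,\mathsf h^2(A(D),A(D'))\le B(\varepsilon^2/2+2\delta)\le\frac1{256R^2}.
\]
Give fresh samples to the $2R$ accesses one at a time, in the order of the rounds. When an access of node $i$ is changed, all earlier rounds use fresh samples. So $D_i$ is independent of the history given the keys. By the last display, the joint law of $D_i$ and the message changes by at most $1/(16R)$. The rest of the experiment processes this pair in the same way in both versions. Summing proves the claim.

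\emph{Step 2: erasing later stages.} Start from the fresh experiment. For $r=1,\dots,R$ in order, and for each $s>r$ in turn, replace the stage-$s$ ciphertexts in the round-$r$ sample by uniform ones. Once round $r'$ has been treated, its samples use only $c_1,\dots,c_{r'+1}$. So while round $r$ is being treated, the preceding history is generated from $c_1,\dots,c_r$ alone.

Consider the replacement for $(r,s)$, and let node $i$ hold stage $s$. Condition on all keys except $c_s$, on the history before round $r$, and on the coins $\omega$ and the ciphertexts of the other stages in node $i$'s round-$r$ sample. These variables are jointly independent of $c_s$. Indeed, $s>r\ge1$, and the only other stage involving $c_s$ is $s-1$, which belongs to the other node.

Under this conditioning the stage-$s$ plaintexts are fixed. Node $i$'s message is an $(\varepsilon,\delta)$-private function of their ciphertexts, since each ciphertext affects one record. Given this message and $c_s$, a circuit can generate the other node's round-$r$ message, run all later rounds on fresh samples, and apply $V$. By Lemma~\ref{lem:erase}, the replacement changes the acceptance probability by at most $\Delta(t)$ times the expected number of ciphertexts replaced.

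At most $2RBM$ ciphertexts are replaced in all. At the end the history is generated from $c_1,\dots,c_{R+1}$. It is independent of $c_{S+1}$ because $R<S$, and \eqref{eq:chain} follows.

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}
We build an encrypted version of the alternating chain used in oracle lower bounds \cite{arjevani,woodworth}. Put
\[
\kappa=\lceil1/\alpha\rceil,\qquad S=\lfloor1/(25\alpha)\rfloor+1,\qquad\beta=(S+1)^{-1/2},\qquad\gamma=\beta/(4S).
\]
Write keys as strings of $n=3\kappa\lceil\log_2q\rceil$ bits. Any $n$-bit string can be read as a vector modulo $q$ and used to decrypt.

Choose a prime $Q$ with $64nq/\gamma^6\le Q\le\poly(\kappa)$. For $c\in\{0,1\}^n$, let $p_c$ be the polynomial over $\mathbb F_Q$ with coefficient vector $c$. Let $v(c)\in\mathbb R^{Q\times Q}$ be $Q^{-1/2}$ times the indicator of its graph. These are nonnegative unit vectors, and $\ip{v(c)}{v(c')}\le n/Q$ for $c\ne c'$.

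\emph{The problem.} Write $f=(f_1,\dots,f_{S+1})$ with $f_s\in\mathbb R^{Q\times Q}$, so that $d=(S+1)Q^2$. Let $\F=\{f\ge0:\|f\|\le1\}$. A record contains an index $i\in\{1,2\}$, a string $c_1$, and $n$ ciphertexts for each $s\in[S]$ with $s\equiv i\pmod 2$. Let $\Dec_s(c)\in\{0,1\}^n$ be the result of decrypting the stage-$s$ ciphertexts with $c$. With $[z]_+=\max(z,0)$, define
\begin{align*}
g_0(f)&=[\beta-\ip{v(c_1)}{f_1}]_+,\\
g_s(f)&=\max_{c\in\{0,1\}^n}\big[\ip{v(c)}{f_s}-\ip{v(\Dec_s(c))}{f_{s+1}}-\gamma\big]_+\quad(s\ge1),\\
\ell(f;\xi)&=\frac\beta{\sqrt2}\sum_{0\le s\le S,\ s\equiv i\ (\mathrm{mod}\ 2)}g_s(f).
\end{align*}
The sum has at most $S+1$ terms. They are convex, $\sqrt2$-Lipschitz, and depend on disjoint blocks. Hence $\ell$ is convex and $1$-Lipschitz.

\emph{The problem is explicit.} On $\F$, only strings with $\ip{v(c)}{f_s}>\gamma$ can make $g_s$ positive. Call a coordinate of $f_s$ heavy if it is at least $\gamma/(2\sqrt Q)$. There are at most $n'=4Q/\gamma^2$ heavy coordinates. The others contribute at most $\gamma/2$ to $\ip{v(c)}{f_s}$. By Cauchy--Schwarz, the graph of a relevant $p_c$ therefore contains more than $\gamma^2Q/4\ge\sqrt{nn'}$ heavy points.

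Given at most $n'$ points, the Guruswami--Sudan algorithm \cite{gsudan} lists in polynomial time all polynomials of degree less than $n$ through more than $\sqrt{nn'}$ of them. Checking this list gives the value of $g_s$ and a subgradient.

\emph{The hard data.} Let each record of node $i$ contain $i$, $c_1$, and fresh encryptions of the bits of $c_{s+1}$ under $c_s$ for its stages $s$. This is a chain source with $M=Sn$. Every record has $\Dec_s(c_s)=c_{s+1}$.

The point with $f_s=\beta v(c_s)$ lies in $\F$ and has zero loss. Indeed, the expression in $g_s$ equals $-\gamma$ for $c=c_s$, and it is at most $\beta n/Q-\gamma\le0$ for other $c$. For any $f\in\F$, put $y_s=\ip{v(c_s)}{f_s}$. Choosing $c=c_s$ in each maximum gives
\[
\mathcal O(f)\ge\frac\beta{2\sqrt2}\Big(\beta-y_1+\sum_{s=1}^S(y_s-y_{s+1}-\gamma)\Big)=\frac\beta{2\sqrt2}\Big(\frac{3\beta}4-y_{S+1}\Big).
\]
For small $\alpha$ we have $\beta^2\ge23\alpha$. Thus $y_{S+1}\le\beta/4$ implies $\mathcal O(f)\ge\beta^2/(4\sqrt2)>4\alpha$. Let $V(\Hs,c)$ test whether $\ip{v(c)}{\hat f_{S+1}}>\beta/4$. By Markov's inequality, the left side of \eqref{eq:chain} is at least $3/4$.

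Suppose that $R\le1/(25\alpha)$. Then $R<S$ and $B\ge d/\alpha\ge1024R^2$. Two independent keys coincide with probability at most $2^{-\kappa}$, so $\|\E_cv(c)\|^2\le2^{-\kappa}+n/Q$. For any fixed output in $\F$, Markov's inequality gives
\[
\Pr_c[V=1]\le(4/\beta)\sqrt{2^{-\kappa}+n/Q}=o(1).
\]
Also $2RBMq\delta\le2RSnq/B\le1/Q$. The other parts of $2RBM\Delta(t)$ tend to zero by Assumption 1, since $R,B,M,t$ are polynomial in $\kappa$. The right side of \eqref{eq:chain} is thus $1/8+o(1)$, a contradiction.

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}
We use the following result of Buhrman, Cleve, de Wolf and Zalka \cite{bcwz}. For $2^{-n}\le\gamma\le1/3$, some real multilinear polynomial of degree $O(\sqrt{n\log(1/\gamma)})$ is within $\gamma$ of the AND function on all of $\{0,1\}^n$. Linearizing conjunctions by such polynomials is a standard device in learning theory \cite{ks}.

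\emph{Step 1: parameters.} Let $C_0$ be an absolute constant fixed in Step 5, and let $C_1\ge1$ be a constant fixed in Step 6. Put
\[
\mu=\alpha^{1/4},\qquad\lambda=\Big\lfloor\frac{\log_2(1/\mu)}{C_0}\Big\rfloor,\qquad\kappa=\lceil(C_1\lambda)^{1/\eta}\rceil,\qquad\Lambda=\lceil\log_2q\rceil,
\]
\[
k=\lfloor\lambda/\Lambda\rfloor,\quad K=k\Lambda,\quad\Gamma=\frac{\lambda^3}{\kappa^2\Lambda^3},\quad S=\lfloor2^\Gamma\rfloor,\quad T=(S-1)K+2,\quad\gamma=\frac1{6T}.
\]
Then $\Gamma=\Theta(\lambda^{3-2/\eta}/\log^3\lambda)$, with constants that may depend on $C_1$. It therefore suffices to prove $R\ge S$. Since $\eta>2/3$ and $\kappa\ge\lambda$, for small $\alpha$ we have $\log_2(2/\gamma)\le2\Gamma\le2k$.

Take a polynomial $\sum_JP_J\prod_{i\in J}x_i$ of degree $j=O(\sqrt{k\Gamma})$ within $\gamma/2$ of AND on $2k$ bits. Round its coefficients to multiples of $\gamma/(2(2k+1)^j)$, so that the error is at most $\gamma$. Its values on the cube are bounded by $2$. M\"obius inversion then gives $|P_J|\le2^{j+1}$.

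\emph{Step 2: claims as vectors.} Split the $3\kappa$ coordinates of a key into $k$ blocks of length at most $L=\lceil3\kappa/k\rceil$. Let $h(u,c)\in\{0,1\}^K$ list in binary the $k$ blockwise inner products of $u$ and $c$ modulo $q$. These determine $\ip uc$. So there is an efficiently computable bit $\Dec(b,\sigma)$, defined for all $\sigma\in\{0,1\}^K$, that equals the plaintext of an encryption $(u,b)$ under $c$ whenever $\sigma=h(u,c)$.

A \emph{claim} is a tuple $\theta=(s,u,\sigma,u',\sigma')$, where $s\in[S]$, $\sigma$ has $K$ bits and $\sigma'$ has fewer than $K$ bits. It is \emph{true} if $\sigma=h(u,c_s)$ and $\sigma'$ is a prefix of $h(u',c_{s+1})$. When $\sigma'$ is empty we write $\theta=(s,u,\sigma)$. A claim is the AND of $2k$ conditions, some possibly vacuous, one on each block of $(c_s,c_{s+1})$.

The space $\mathbb R^d$ has two special coordinates, with basis vectors $\mathbf e_0,\mathbf e_1$. It has one further coordinate for each triple $(s,J,v)$, where $s\in[S]$, $J$ is a set of at most $j$ of the $2k$ blocks, and $v$ assigns values to those blocks. Thus
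\begin{equation}\label{eq:dim}
S\le d\le2+S(2kq^L+1)^j.
\end{equation}
For a claim $\theta$ with index $s$, let $\psi(\theta)$ have entry $P_J$ at $(s,J,v)$ if $v$ satisfies the conditions of $\theta$ on $J$. All its other entries are zero. This vector can be computed without the keys.

Let $\pi$ be the uniform bit $\tau_1$ of the key $c_{S+1}$. Define $w$ by $w_0=1$ and $w_1=(-1)^\pi$, and let $w_{(s,J,v)}$ be the indicator that $(c_s,c_{s+1})$ takes the values $v$ on $J$. Then $\ip{\psi(\theta)}w$ is our polynomial evaluated at the truth values of the conditions. Hence
\begin{equation}\label{eq:approx}
\big|\ip{\psi(\theta)}w-\mathbf 1\{\theta\text{ is true}\}\big|\le\gamma.
\end{equation}

\emph{Step 3: the records.} Each record is the vector
\[
\xi=\psi^+-\psi^-+3\gamma\mathbf e_0
\]
divided by $2^{j+2}d$, which places it in the unit ball. There are $T$ types.
\begin{itemize}
\item \emph{Start.} Draw $u$ uniformly. Put $\psi^-=\mathbf e_0$ and $\psi^+=\psi(1,u,h(u,c_1))$.
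\item \emph{Type $(s,r)$, for $s\in[S-1]$ and $r\in[K]$.} Draw $u'$ uniformly, and let $(u,b)$ encrypt the $r$-th bit of $h(u',c_{s+1})$ under $c_s$. Draw uniform guesses $\sigma\in\{0,1\}^K$ and $\sigma'\in\{0,1\}^{r-1}$. Let $\sigma''$ be $\sigma'$ followed by $\Dec(b,\sigma)$. Put
\[
\psi^-=\psi(s,u,\sigma,u',\sigma'),\qquad
\psi^+=\begin{cases}\psi(s,u,\sigma,u',\sigma''),&r<K,\\ \psi(s+1,u',\sigma''),&r=K.\end{cases}
\]
\item \emph{End.} Let $(u,b)$ encrypt $\pi$ under $c_S$, and draw a uniform guess $\sigma$. Put $\psi^-=\psi(S,u,\sigma)$ and $\psi^+=\frac12(\mathbf e_0+(-1)^{\Dec(b,\sigma)}\mathbf e_1)$.
\end{itemize}
A type that encrypts under $c_s$ belongs to the node $i\equiv s\pmod2$, and the start type belongs to node 2. Each record has a type chosen uniformly from those of its node. This is a chain source with $M=1$.

The data are linearly separable. For the start type, and whenever the guesses are correct (that is, the claim behind $\psi^-$ is true), correct decryption and \eqref{eq:approx} give $\ip{\psi^+}w\ge1-\gamma$ and $\ip{\psi^-}w\le1+\gamma$. If a guess is wrong, then $\ip{\psi^-}w\le\gamma$ and $\ip{\psi^+}w\ge-\gamma$. In both cases $\ip\xi w\ge\gamma$. Since $\|w\|\le\sqrt d$, the margin is at least
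\begin{equation}\label{eq:margin}
\gamma/(2^{j+2}d^{3/2}).
\end{equation}

\emph{Step 4: every good classifier reveals $\pi$.} Fix the keys and draw independent uniform $u_1,\dots,u_S$. Form one vector $\xi$ of each type, with all guesses correct. Use $u=u_1$ for the start, $(u,u')=(u_s,u_{s+1})$ for type $(s,r)$, and $u=u_S$ for the end. Each vector has the law of its type conditioned on correct guesses, an event of probability at least $2^{-2K}$.

List the types $(s,r)$ lexicographically between the start and the end. Then the $\psi^+$ of each vector is the $\psi^-$ of the next. The $T$ vectors therefore sum to
\[
\tfrac12(\mathbf e_0+(-1)^\pi\mathbf e_1)-\mathbf e_0+3\gamma T\mathbf e_0=\tfrac12(-1)^\pi\mathbf e_1.
\]
A classifier $f$ with $(-1)^\pi f_1\le0$ must err on at least one of them. Its conditional error probabilities on the $T$ types thus sum to at least one. Each type has probability at least $1/(2T)$ under the average of the two nodes' distributions. Under that distribution, the error of $f$ is at least
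\begin{equation}\label{eq:err}
2^{-2K}/(2T).
\end{equation}

\emph{Step 5: sizes.} We have $\log(2kq^L+1)=O(\kappa\Lambda/k)$ and $k\ge\lambda/(2\Lambda)$. Hence
\[
j\log(2kq^L+1)=O\big(\kappa\Lambda\sqrt{\Gamma/k}\big)=O(\lambda).
\]
Also $K,\Gamma\le\lambda$. For small $\alpha$ the implied constants are absolute, and in particular independent of $C_1$. By \eqref{eq:dim}, we can fix $C_0$ so that $d\le1/\mu$ and both \eqref{eq:margin} and \eqref{eq:err} are at least $\mu$.

\emph{Step 6: conclusion.} The data have margin $\mu$, so the protocol's guarantee applies. We claim that its expected training error is $o(\mu)$. This is immediate in case (i).

In case (ii), both losses are nonnegative, satisfy $\mathcal L(z)\le e^{-z}$, and are at least $\ln2$ for $z\le0$. Take $f$ in the direction of $w$, with norm $2\ln(1/\mu)/\mu$. Since $\rho=\mu^4$,
\[
\min\mathcal O\le\mu^2+2\mu^2\ln^2(1/\mu)=o(\mu).
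\]
The expected training error is at most $(\min\mathcal O+\alpha)/\ln2=o(\mu)$, as claimed.

By the Vapnik--Chervonenkis bound, the expected largest gap between training and population error over linear classifiers is $O(\sqrt{d/B})=O(\mu^2)$. So $\hat f$ has population error below $\mu$ with probability $1-o(1)$. By Step 4, it then satisfies $(-1)^\pi\hat f_1>0$. Let $V$ test this inequality. For any fixed history, $V$ accepts a random key with probability at most $1/2$.

Suppose that $R<S$. Then $R\le1/\mu$ and $B\ge\mu^{-4}\ge1024R^2$, so Lemma~\ref{lem:chain} gives
\[
1-o(1)\le\tfrac12+\tfrac18+2RB\Delta(t).
\]
Here $2RBq\delta\le2Rq/B=o(1)$. The quantities $R$, $B$, $q$ and $(\kappa t)^{O(1)}$ are at most $2^{C_2\lambda}$ for small $\alpha$, where $C_2$ depends on $C$ but not on $C_1$. On the other hand, $\kappa\ge\kappa^\eta\ge C_1\lambda$. Choose $C_1$ large in terms of $C_2$ and $\nu$. Assumption 2 then gives $2RB\Delta(t)=o(1)$, a contradiction. Hence $R\ge S$.

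\end{document}
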